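\documentclass[onecolumn,journal,a4paper,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lap}{\mathrm{Lap}}

\begin{document}
\title{A Short Proof and a Correction of the Performance Guarantee for Private Federated Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A federated bandit algorithm has to learn while keeping rewards private and communicating rarely. The main theorem of Li and Song bounds the privacy loss, communication cost and regret of one such algorithm, CDP-MAB, with $M$ agents, $K$ arms, horizon $T$ and privacy level $M\epsilon$. We give a short proof whose only tail estimate is a single one-sided Chernoff bound. We also show that the printed regret bound is false without qualification: the algorithm can have polynomial regret when $M\epsilon<1/8$, and no algorithm meets the bound uniformly in $M$. Our proof covers the original algorithm when $M\ge\log(8KT)$ or $M\epsilon\ge1/\sqrt2$. It covers all other parameters once the elimination threshold is given a floor. The regret has exactly the claimed order whenever the prescribed first epoch contains at least one pull per arm. Otherwise we add the cost of one such pull by every agent.
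\end{abstract}

\section{Introduction}

In a federated multi-armed bandit (MAB) problem, several agents face the same arms and pool what they learn through a server. Their messages should reveal little about any single reward, and there should be few of them. The CDP-MAB algorithm of Li and Song \cite{LS} addresses both concerns by eliminating arms in epochs, using means perturbed by Laplace noise. Their main theorem \cite[Theorem 1]{LS} states that it is $M\epsilon$-differentially private, has communication cost $O(c_1M\log T)$, and has regret
\begin{equation}\label{eq:claim}
O\Bigg(\max\Bigg\{\sum_{k:\Delta_k>0}\frac{\log(KT\log T)}{\Delta_k},\ \frac{K\log T\sqrt{\log(KT\log T)}}{\sqrt M\epsilon}\Bigg\}\Bigg).
\end{equation}
Here $\Delta_k$ is the gap of arm $k$ and $c_1$ is the cost of one link.

We ask \textit{how little is needed to prove this guarantee, and for which parameters it is true.}

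For the first question, we work with sums in place of means. The algorithm's estimate then becomes an unweighted sum of rewards and identically distributed noise variables. One Chernoff bound shows that no arm gains much on the best arm. A single chain of inequalities then shows that the best arm survives and that every other survivor has cost little so far. Since the sample size grows by a factor of at most six per epoch, the regret bound follows.

For the second question, the theorem cannot be proved exactly as printed. For $M=1$ and $\epsilon=0.01$, for example, the algorithm has regret at least $T^{0.6-o(1)}$ on a fixed instance with two arms. We repair this by putting a floor under the elimination threshold. The floor has no effect in the range where the Laplace estimate of \cite{LS} is valid, nor for any $M$ when $M\epsilon\ge1/\sqrt2$. A second, smaller problem is that for very large $M$ the algorithm prescribes less than one pull per arm. Rounding up then adds $O(M\sum_k\Delta_k)$ to the regret, and some term linear in $M$ is unavoidable.

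We treat the main theorem of \cite{LS} only, and not its extensions to limited participation or other networks.

\section{Related Work}

Successive elimination is due to Even-Dar, Mannor and Mansour \cite{EMM}, and batched versions are analysed in \cite{GHRZ,EKMM}. From that literature we take the device of charging an arm to the last test that it survived. Comparing each arm directly with the best one, and drawing all rewards in advance, are textbook techniques \cite[Chapters 4 and 6]{LatSze}.

Private elimination was developed by Sajed and Sheffet \cite{SS}, and under distributed trust by Chowdhury and Zhou \cite{CZ}. Their algorithms discard earlier batches, so that each estimate carries a single Laplace or discrete Laplace variable. Their theorems do not cover CDP-MAB, whose estimates in epoch $r$ carry $Mr$ such variables. The closest precedent for our concentration step is the work of Azize et al.\ \cite{AWH}. They retain all batches and bound Bernoulli rewards and Laplace noise by one joint Chernoff inequality, in order to obtain sharp asymptotic constants for a single agent. We use that idea in a cruder form, which suits bounded rewards and any number of noise terms.

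A sum of Laplace variables has a Gaussian tail bound only in a limited range, and an exponential tail beyond it \cite{CSS}. Ren et al.\ \cite{RZLS} stay within that range by forcing extra pulls. Our floor is the usual allowance for the exponential part. We claim no novelty for these tools. Our contribution is the short argument assembled from them, together with the counterexample and the repair.

\section{System Model and Problem Formulation}

\subsection{Federated Multi-Armed Bandit Framework}

There are $M\ge1$ agents, $K\ge2$ arms and $T\ge2$ time slots. Every agent pulls one arm in every slot. Rewards are independent and lie in $[0,1]$, and those of arm $k$ have a fixed distribution with mean $\mu_k$. Arm $1$ has the largest mean, and $\Delta_k=\mu_1-\mu_k$. If $N_k$ counts the pulls of arm $k$ by all agents together, the regret is
\[
R_C(T)=\sum_{k}\Delta_k\,\E N_k .
\]
Logarithms are natural unless a base is shown.

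\subsection{Communication Structure and Cost}

The agents talk only to a server. A communication round uses one two-way link per agent and so costs $c_1M$. We write $C_C(T)$ for the total cost.

\subsection{Differential Privacy Guarantee}

The server's broadcasts dictate which arms are pulled, so the private data are the rewards. As in the proof in \cite{LS}, two inputs are adjacent if they differ in one reward of one agent.

\begin{definition}[See \cite{DMNS}]
A protocol is $\eta$-differentially private if passing to an adjacent input multiplies the probability of any event about its messages by at most $e^{\eta}$.
\end{definition}

The event may involve all messages of all agents in all rounds. We write $\Lap(b)$ for the distribution with density $e^{-|z|/b}/(2b)$.

\section{Centralized Federated Multi-Armed Bandits}

\subsection{The CDP-MAB Algorithm}

Let $I^{(r-1)}$ be the set of arms active in epoch $r$, and put
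\[
\ell_r=\log(8|I^{(r-1)}|r^2T),\qquad L_r=\log(8Kr^2T).
\]
By the end of epoch $r$, each agent has pulled each active arm $S(r)$ times. The sample size and the confidence radius prescribed in \cite{LS} are
\[
s_r=\max\Big\{\frac{8\cdot4^r\ell_r}{M},\ \frac{8r2^r\sqrt{2L_r}}{M^{3/2}\epsilon}\Big\},\qquad
C_0(r)=\sqrt{\frac{\ell_r}{2MS(r)}}+\frac{r\sqrt{8L_r}}{M^{3/2}\epsilon S(r)} .
\]
We use
\begin{equation}\label{eq:SC}
S(r)=\big\lceil\max\{s_r,2^{r-1}\}\big\rceil,\qquad
C(r)=\max\Big\{C_0(r),\ \frac{\sqrt8\,\ell_r}{M^2\epsilon S(r)}\Big\}.
\end{equation}
The first formula supplies the rounding that \cite{LS} leaves unspecified. The second entry in $C(r)$ is the \emph{floor}.

\begin{algorithm}[H]
\caption{CDP-MAB \cite{LS}, with the parameters \eqref{eq:SC}}\label{alg}
\begin{algorithmic}[1]
\State $I^{(0)}=\{1,\dots,K\}$, $S(0)=0$, $\bar y_{i,k}(0)=0$, $r=1$. Stop as soon as $T$ slots are used.
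\While{$|I^{(r-1)}|>1$}
\For{each agent $i$ in parallel, and each $k\in I^{(r-1)}$}
\State Pull arm $k$ for $m=S(r)-S(r-1)$ slots, and let $\hat x$ be the mean of these rewards.
\State Set $\hat y=\hat x+\Lap(1/(M\epsilon m))$ and $\bar y_{i,k}(r)=[S(r-1)\bar y_{i,k}(r-1)+m\hat y]/S(r)$.
\EndFor
\State \textit{Round $r$:} the agents upload all $\bar y_{i,k}(r)$, and the server forms $\bar y_k(r)=\frac1M\sum_i\bar y_{i,k}(r)$.
\State The server broadcasts $I^{(r)}=\{k\in I^{(r-1)}:\max_{j\in I^{(r-1)}}\bar y_j(r)-\bar y_k(r)<2C(r)\}$.
\State $r\leftarrow r+1$.
\EndWhile
\State All agents pull the remaining arm.
\end{algorithmic}
\end{algorithm}

The epochs are nonempty. Indeed, a second epoch is reached only if $K\le T$. In that case $2\ell_{r+1}\ge2\log(16(r+1)^2T)\ge\ell_r$, so $s_{r+1}\ge2s_r$ and $S(r+1)>S(r)$. This also shows that $S(r)=\lceil s_r\rceil$ for all $r$ whenever $s_1\ge1$.

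\begin{theorem}[Performance of CDP-MAB]\label{thm}
Let $\epsilon>0$, and put $\rho=\log_2T$, $L=\log(8K\rho^2T)$ and $B=9\rho\sqrt L/(\sqrt M\epsilon)$. Algorithm~\ref{alg}

$\bullet$ is $M\epsilon$-differentially private;

$\bullet$ has communication cost $C_C(T)\le c_1M\log_2T$ on every run;

$\bullet$ has regret
\begin{equation}\label{eq:regret}
R_C(T)\le\sum_{k:\Delta_k>0}\Big(\frac{48L}{\Delta_k}+48B+2M\Delta_k\Big).
\end{equation}
If $s_1\ge1$, then $R_C(T)$ satisfies \eqref{eq:claim} with an absolute constant. If $M\ge\log(8KT)$ or $M\epsilon\ge1/\sqrt2$, then $C(r)=C_0(r)$ for all $r$, so these conclusions hold for the algorithm without the floor.
\end{theorem}

\begin{remark}
The condition $s_1\ge1$ says that the algorithm of \cite{LS} asks for at least one pull of each arm in its first epoch. It holds whenever $M\le32\log(8KT)$, and hence for every fixed $M$ once $T$ is large.
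\end{remark}

\textit{Proof outline}: Let $n=MS(r)$ and $\tau=nC(r)$, and let $Y_k=n\bar y_k(r)$ be the noisy reward sum of arm $k$. With high probability $Y_k-Y_1<2\tau-n\Delta_k$ in every round. Thus arm $1$ is never removed, and any surviving arm has $n\Delta_k<4\tau$. Solving for $n\Delta_k$ bounds the regret of that arm so far, and one more epoch multiplies it by at most six. Appendix B gives the complete proof.

\subsection{Necessity of the Corrections}

The proof in \cite{LS} uses the Gaussian tail bound for a sum of $M$ variables $\Lap(\lambda)$, which is quoted there for deviations below $\sqrt8M\lambda$. It is applied at the deviation $\lambda\sqrt{8M\ell_r}$. This requires $M>\ell_r$, and in the first epoch $M>\log(8KT)$. The next result shows that the statement itself fails outside this range.

\begin{proposition}[Limits of the printed statement]\label{prop}
Let $K=2$.

(i) Fix $M$, $\epsilon$ and $\Delta\in(0,1]$, and let the two arms give the constant rewards $\Delta$ and $0$. With $C_0(r)$ in place of $C(r)$, Algorithm~\ref{alg} has regret at least $T^{1-(8+32\Delta)M\epsilon-o(1)}$ as $T\to\infty$.

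(ii) Every algorithm has regret at least $M/2$ on some instance with gap $1$.
\end{proposition}

The proof is in Appendix C. If $M\epsilon<1/8$, part (i) with small $\Delta$ gives polynomial regret, whereas \eqref{eq:claim} is $O(\log^{3/2}T)$. For fixed $T$ and $\epsilon$, the expression in \eqref{eq:claim} stays bounded as $M\to\infty$, so part (ii) shows that it cannot hold for all $M$. We do not determine the exact value of $M\epsilon$, between $1/8$ and $1/\sqrt2$, at which the floor becomes dispensable.

\subsection{Performance Analysis}

\subsubsection{What the proof omits}
The argument in \cite{LS} builds two-sided intervals for each arm from a tail bound for the rewards and a separate tail bound for the noise of each epoch. It then assigns each arm a target epoch $r_k$, checks that both parts of the radius are small enough there, and evaluates $S(r_k)$. Here one one-sided bound replaces all the tail estimates, and no target epochs are needed. The communication bound no longer depends on the estimates being accurate or on the gaps.

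\subsubsection{Privacy-regret trade-off}
Step 1 of the proof needs only $\sqrt r$ where $C_0(r)$ has the factor $r$. With that replacement and $K\le T$, the same proof works with $B=O(\log T/(\sqrt M\epsilon))$. This saves a factor of order $\sqrt{\log T}$ in the privacy term, and for $M=1$ it gives the order obtained in \cite{SS}.

\section{Conclusion}

The guarantee for CDP-MAB follows from one Chernoff bound and the geometric growth of the epochs. The printed statement needs a floor on the threshold when there are few agents and privacy is strong, and an additive term when there are very many agents. With these two corrections it holds for all parameters.

\appendix

\subsection{Useful facts}

\begin{fact}[Hoeffding's lemma \cite{Hoe}]\label{f1}
If $X\in[0,1]$, then $\E e^{\theta(X-\E X)}\le e^{\theta^2/8}$ for all real $\theta$.
\end{fact}

\begin{fact}[Laplace moment generating function]\label{f2}
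If $Z\sim\Lap(b)$ and $b^2\theta^2\le1/2$, then $\E e^{\theta Z}=(1-b^2\theta^2)^{-1}\le1+2b^2\theta^2\le e^{2b^2\theta^2}$.
\end{fact}

\subsection{Proof of Theorem \ref{thm}}

\begin{proof}
Put $b=1/(M\epsilon)$, $n_r=MS(r)$ and $\tau_r=n_rC(r)$, so that
\begin{equation}\label{eq:tau}
\tau_r=\max\Big\{\sqrt{n_r\ell_r/2}+rb\sqrt{8ML_r},\ \sqrt8\,b\ell_r\Big\}.
\end{equation}
By Line 5, each epoch adds to $S(r)\bar y_{i,k}(r)$ the sum of the new rewards and a fresh $\Lap(b)$ variable. We may draw everything in advance. Let $X_{i,k,j}$ be the $j$th reward of agent $i$ from arm $k$, and let $Z_{i,k,j}\sim\Lap(b)$ be the noise for epoch $j$, all independent. For an active arm $k$,
\[
Y_k(r):=n_r\bar y_k(r)=\sum_{i=1}^M\Big(\sum_{j=1}^{S(r)}X_{i,k,j}+\sum_{j=1}^{r}Z_{i,k,j}\Big).
\]
The arm is removed exactly when some active arm $j$ has $Y_j(r)-Y_k(r)\ge2\tau_r$.

\textbf{Privacy.} All messages are functions of the noisy batch sums. Fixing the values of these sums fixes every active set, and hence the batch to which each reward belongs. Their joint density at these values is a product of factors $e^{-|u-x|/b}/(2b)$, where $u$ is a noisy batch sum and $x$ is the true one. Changing one reward moves at most one $x$, by at most $1$. The density therefore changes by a factor of at most $e^{1/b}=e^{M\epsilon}$.

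\textbf{Communication.} Before round $r$, each agent has pulled at least two arms $S(r)\ge2^{r-1}$ times each. Hence $2^r\le T$, and there are at most $\rho$ rounds.

\textbf{Regret.} Since $Ms_1=\max\{32L_1,16b\sqrt{2ML_1}\}$, $S(1)\le s_1+1$ and $\Delta_k\le1$, every suboptimal arm satisfies
\begin{equation}\label{eq:first}
Ms_1\Delta_k\le32L/\Delta_k+3B,\qquad n_1\Delta_k\le32L/\Delta_k+3B+M\Delta_k.
\end{equation}
If $K>T$, the first epoch never ends, so $N_k\le n_1$ and \eqref{eq:regret} follows. Assume from now on that $K\le T$.

\textbf{Step 1: One tail bound.} Fix $k\ne1$, $r\ge1$ and $a\in\{2,\dots,K\}$. Let $S,n,\ell,\tau$ be the deterministic values that $S(r),n_r,\ell_r,\tau_r$ take when $|I^{(r-1)}|=a$, and put
\[
D=\sum_{i=1}^M\Big(\sum_{j=1}^{S}(X_{i,k,j}-X_{i,1,j}+\Delta_k)+\sum_{j=1}^{r}(Z_{i,k,j}-Z_{i,1,j})\Big).
\]
This is a signed sum of $2n$ centred rewards and $2Mr$ Laplace variables, all independent. Let $v=n/4+4Mrb^2$ and $\theta=2\ell/\tau$. The first entry of \eqref{eq:tau} gives $\tau^2\ge2\ell v$, and the second gives $b^2\theta^2\le1/2$. Facts~\ref{f1} and~\ref{f2} and Markov's inequality now yield
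\[
\Pr\{D\ge2\tau\}\le e^{v\theta^2-2\tau\theta}\le e^{2\ell-4\ell}=(8ar^2T)^{-2}.
\]
Summing over $k$, $r$ and $a$, the event $E$ that $D<2\tau$ for all these triples fails with probability at most $K/(64T^2)\le1/T$.

\textbf{Step 2: Survivors have cost little.} Suppose that $E$ holds. In any round $r$ in which arms $1$ and $k$ are active, taking $a=|I^{(r-1)}|$ gives $Y_k(r)-Y_1(r)<2\tau_r-n_r\Delta_k$. The right side is at most $2\tau_r$, so arm $1$ is never removed. Consequently, if a suboptimal arm $k$ survives round $r$, then
\[
-2\tau_r<Y_k(r)-Y_1(r)<2\tau_r-n_r\Delta_k .
\]
We have $r\le\rho$ and $\ell_r\le L_r\le L\le\log(T^7)\le9\rho^2$, so \eqref{eq:tau} gives $\tau_r\le\sqrt{n_rL/2}+B$. By the inequality of arithmetic and geometric means,
\[
n_r\Delta_k<4\tau_r\le\sqrt{8n_rL}+4B\le\tfrac12n_r\Delta_k+4L/\Delta_k+4B .
\]
Thus $n_r\Delta_k\le8L/\Delta_k+8B$.

\textbf{Step 3: One more epoch.} From one epoch to the next, $\ell_r$ and $L_r$ increase by at most $\log4$. Both are at least $\log16$, so they grow by a factor of at most $3/2$. Hence $s_{r+1}\le6s_r$ and $n_{r+1}\le6n_r$.

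On $E$, a suboptimal arm $k$ is never the only active arm. If $r$ is the last round that it survives, then $N_k\le6n_r$. If it survives none, then $N_k\le n_1$. By Step 2 and \eqref{eq:first}, in both cases
\[
\Delta_kN_k\le48L/\Delta_k+48B+M\Delta_k .
\]
The complement of $E$ contributes at most $\frac1T\cdot MT\max_k\Delta_k$ to the regret. This proves \eqref{eq:regret}.

\textbf{The last two assertions.} If $s_1\ge1$, then \eqref{eq:first} gives $M\Delta_k\le32L/\Delta_k+3B$. Since $L=O(\log(KT\log T))$, the bound \eqref{eq:regret} becomes \eqref{eq:claim}.

If $M\ge L_1=\log(8KT)$, then $r^2M\ge L_1+2\log r=L_r$, and so $rb\sqrt{8ML_r}\ge\sqrt8\,b\ell_r$. If $M\epsilon\ge1/\sqrt2$, then $b\le\sqrt2$, and $n_r\ge32\ell_r$ gives $\sqrt{n_r\ell_r/2}\ge4\ell_r\ge\sqrt8\,b\ell_r$. In either case the first entry of \eqref{eq:tau} is the maximum, that is, $C(r)=C_0(r)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}

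\begin{proof}
(i) We keep the notation of Appendix B, now with $\tau_1=n_1C_0(1)$. For fixed $M$ and $\epsilon$,
\[
n_1=32\log T+O(1),\qquad \tau_1=4\log T+O(\sqrt{\log T}).
\]
Arm $1$ is removed in the first round if
\[
\sum_{i=1}^M(Z_{i,2,1}-Z_{i,1,1})\ge x:=n_1\Delta+2\tau_1=(32\Delta+8+o(1))\log T .
\]
The term $Z_{1,2,1}$ is at least $x$ with probability $\frac12e^{-M\epsilon x}$. The sum of the other terms is independent of it and symmetric, so it is nonnegative with probability at least $\frac12$. If both events occur, all agents pull arm $2$ in the remaining $T-2S(1)$ slots. Therefore
\[
R_C(T)\ge\tfrac14e^{-M\epsilon x}M\Delta\,(T-2S(1))=T^{1-(8+32\Delta)M\epsilon-o(1)} .
\]

(ii) Consider the two instances with constant rewards $(1,0)$ and $(0,1)$. No reward has been observed before the first slot, so the choices in that slot have the same law on both instances. On one of them, at least $M/2$ agents in expectation pull the wrong arm.
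\end{proof}

\end{document}
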